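\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}

\newcommand{\C}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W[1]}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\bits}{\{0,1\}}

\title{Polylogarithmic Inapproximability of Littlestone's Dimension\\
from $\FPT\neq\Wone$ via Interactive Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

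\begin{abstract}
We consider approximating Littlestone's Dimension and VC Dimension of a concept class given as a binary matrix with $n$ entries. Manurangsi (ITCS 2023) ruled out polynomial-time $o(\log n)$-approximation under Gap-ETH, which has since been reported false, and under a strong average-case hypothesis on planted cliques.

We show that $\FPT\neq\Wone$ is enough for polylogarithmic hardness of Littlestone's Dimension: for every $\delta<1/17$, it has no polynomial-time $(\log n)^{\delta}$-approximation. The reduction is deterministic and runs an interactive proof along the branches of a mistake tree. A non-interactive version shows that neither dimension can be approximated in polynomial time to within $\log n/(\log\log n)^{11}$ under the worst-case $k\times k$ Clique Hypothesis.
\end{abstract}

\section{Introduction}

VC Dimension~\cite{VC71} and Littlestone's Dimension~\cite{Lit88} measure how hard a concept class is to learn from random examples and from adversarial examples, respectively. Suppose that the class is written out as a binary matrix with $n$ entries. Then both dimensions are at most $\log n$ and can be computed in time $n^{O(\log n)}$. NP-hardness is therefore not expected, and lower bounds have to come from other assumptions.

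Exact computation of either dimension is LOGNP-hard~\cite{PY96,FL98}, and VC Dimension, parameterized by its value, is $\Wone$-complete~\cite{DEF93}. Manurangsi and Rubinstein~\cite{MR17} proved hardness for small constant factors under the randomized Exponential Time Hypothesis (ETH). Manurangsi~\cite{Man23} then ruled out polynomial-time $o(\log n)$-approximation of both dimensions, under either randomized Gap-ETH or the Strongish Planted Clique Hypothesis. He also obtained the factor $\log n/(\log\log n)^{O(1)}$ under randomized ETH, and every constant factor under the Planted Clique Hypothesis.

In late 2026, several preprints reported subexponential algorithms for 3SAT~\cite{Ope26,Cla26,MP26}. If they are correct, all of the above results that assume ETH or Gap-ETH are vacuous. The reductions can still be started from a weaker quantitative hypothesis on 3SAT, such as the one in~\cite{MIT26}, but that hypothesis is not known to follow from $\FPT\neq\Wone$ (see~\cite{Mol26}).

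The assumption $\FPT\neq\Wone$ is the natural one to aim for, because it is \emph{necessary} for the main theorem of~\cite{Man23}. If it fails, then VC Dimension is fixed-parameter tractable, and hence has a polynomial-time $o(\log n)$-approximation~\cite[Appendix~A]{Man23}. One may ask how much hardness it provides on its own.

\begin{question}\label{q:main}
Does $\FPT\neq\Wone$ rule out polynomial-time approximation of these dimensions to within every constant factor, or even to within a power of $\log n$?
\end{question}

\subsection{Our Contributions}

For Littlestone's Dimension, we answer both parts of Question~\ref{q:main} positively.

\begin{theorem}\label{thm:w1}
Assume $\FPT\neq\Wone$ and let $0<\delta<1/17$. Then no polynomial-time algorithm approximates Littlestone's Dimension to within a factor of $(\log n)^{\delta}$.
\end{theorem}

We know of no earlier result that excludes even all constant factors under this assumption. Since a $(\log n)$-approximation is trivial, the theorem shows that the best polynomial-time ratio is $(\log n)^{\Theta(1)}$. The proof needs less than $\FPT\neq\Wone$: an approximation algorithm would solve $k$-Clique on $N$ vertices in time $2^{k^{O(1)}}+N^{O(1)}$.

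Theorem~\ref{thm:w1} improves the assumption of~\cite{Man23}, but its ratio is smaller and it does not cover VC Dimension. Our second result gives a nearly optimal ratio for both dimensions from a stronger worst-case assumption.

\begin{theorem}\label{thm:kk}
Assume the $k\times k$ Clique Hypothesis. Then no polynomial-time algorithm approximates VC Dimension or Littlestone's Dimension to within a factor of $\log n/(\log\log n)^{11}$.
\end{theorem}

This is the conclusion that~\cite{Man23} derives from ETH, where the exponent is an unspecified constant. The $k\times k$ Clique Hypothesis is implied by ETH~\cite{LMS18}, and the new 3SAT algorithms are not known to refute it. Szeider has proposed it as a replacement for ETH (see~\cite[Section~1.1]{Mol26}).

\subsubsection{Reductions from Vector CSPs and Vector Games}

Both proofs pass through a problem whose witness is a matrix and whose tests each read a few linear combinations of the rows. Problems of this kind have been used for parameterized Clique~\cite{Lin21,LRSW23}. We start with the simpler version.

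\begin{definition}[$t$-Gap Vector CSP]\label{def:csp}
An instance consists of a finite field $\F$, positive integers $h,m,r,T$ and, for each \emph{position} $j\in[T]$, a matrix $U_j\in\F^{r\times h}$ and a predicate $V_j$ on $\F^{r\times m}$. We say that $j$ accepts a \emph{witness} $X\in\F^{h\times m}$ if $V_j(U_jX)=1$. The two cases are:
\begin{itemize}
\item (YES) Some witness is accepted by all positions.
\item (NO) Every witness is accepted by at most $t$ positions.
\end{itemize}
\end{definition}

Throughout, we write $S:=rm\log|\F|+h(T+\log|\F|)$. In the next two theorems, one evaluation of a predicate counts as one step.

\begin{theorem}\label{thm:csp-red}
From a $t$-Gap Vector CSP instance one can compute, in time $2^{O(S)}$, a class $\C$ with $\VC(\C)\ge T$ in the YES case and $\Ldim(\C)=O(h+\log m+t)$ in the NO case.
\end{theorem}

For Theorem~\ref{thm:w1}, we let the tests also read a conversation with a prover.

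\begin{definition}[Vector Game]\label{def:game}
A vector game has $\F,h,m,r,T,U_1,\dots,U_T$ as above, where the rows of any $h$ of the matrices $U_j$ together span $\F^h$. It also has positive integers $E,R,L,M$ with $T=ERL$ and $2^L\ge ER$. The positions are grouped in order into \emph{rounds} of $L$ positions, and the rounds into $E$ \emph{epochs} of $R$ rounds.

Each epoch has its own conversation. In its $i$-th round, the prover sends a message $\pi_i\in\bits^M$ and then receives a challenge $c_i\in\bits^L$. A \emph{history} of this round is a sequence $H=(\pi_1,c_1,\dots,c_{i-1},\pi_i)$. For $l\le i$, its prefix ending with $\pi_l$ is denoted by $H_l$. Each position $j$ has a predicate $V_j(W,H)$, where $W\in\F^{r\times m}$ and $H$ is a history of the round containing $j$. We say that $j$ accepts $(X,H)$ if $V_j(U_jX,H)=1$.
\end{definition}

The soundness condition below says that \emph{any} $\mu$ good challenges expose a cheating prover to almost all later positions of the epoch, whatever happens in the other rounds.

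\begin{definition}[$(t,\mu,\Delta)$-Gap Vector Game]\label{def:gap-game}
For a vector game and positive integers $t,\mu,\Delta$, the two cases are:
\begin{itemize}
\item (YES) There are a witness $X$ and, for each epoch, a strategy choosing $\pi_i$ as a function of $c_1,\dots,c_{i-1}$, such that every position accepts $(X,H)$ whenever $H$ follows the strategy.
\item (NO) For every witness $X$, there are a set $J_X$ of at most $t$ positions and, for each history $H$ in each epoch, a set $B_X(H)$ of at most $\Delta$ challenges, with the following property. Let $H$ be any history of the $i$-th round of an epoch. Call a round $l<i$ of this epoch \emph{effective} if $c_l\notin B_X(H_l)$. Call a round $l\le i$ \emph{late} if at least $\mu$ effective rounds precede it. Then, over all late rounds $l$ together, at most $L$ positions outside $J_X$ accept the pair $(X,H_l)$ of their round.
\end{itemize}
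\end{definition}

\begin{theorem}\label{thm:game-red}
From a $(t,\mu,\Delta)$-Gap Vector Game instance and a divisor $\alpha$ of $R$ one can compute, in time $2^{O(S+RM+\alpha T)}$, a class $\C$ with $\Ldim(\C)\ge T$ in the YES case and
\[
\Ldim(\C)=O\big(h+\log m+t+T/\alpha+E\mu L+ER\log(2\Delta RM)\big)
\]
in the NO case.
\end{theorem}

\subsection*{Organization}
Section~\ref{sec:prelim} fixes notation and states the assumptions. Section~\ref{sec:red} proves Theorems~\ref{thm:csp-red} and~\ref{thm:game-red}. Sections~\ref{sec:w1} and~\ref{sec:kk} construct the hard instances for Theorems~\ref{thm:w1} and~\ref{thm:kk}. Open problems are in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base two, and $p\preceq y$ means that the string $p$ is a prefix of $y$. A $\rho(n)$-approximation algorithm for a quantity $d$ returns a value in $[d/\rho(n),d]$ on all sufficiently large inputs. All our reductions are deterministic, so the results extend to randomized algorithms under the randomized forms of the assumptions. Every finite field that we use is small enough to be constructed by exhaustive search within the stated time.

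\subsection{VC Dimension and Littlestone's Dimension}

A concept class $\C$ is a family of Boolean functions on a finite set of points. It is given as a matrix, in which repetitions are allowed. The VC Dimension $\VC(\C)$ is the largest number of points on which $\C$ realizes all labelings.

A \emph{mistake tree} of depth $d$ assigns a point $x_p$ to each binary string $p$ of length less than $d$. It is \emph{shattered} if, for every branch $y\in\bits^d$, some concept gives $x_{y_1\cdots y_{j-1}}$ the label $y_j$ for all $j\in[d]$. Littlestone's Dimension $\Ldim(\C)$ is the largest depth of a shattered tree. Clearly $\VC(\C)\le\Ldim(\C)$.

An online learner receives points one at a time, predicts the label that an unknown target concept gives to each, and is then told that label. A point is \emph{positive} if its label is $1$.

\subsection{Clique Hypotheses}

\begin{assumption}[$\FPT\neq\Wone$]
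There is no computable $f$ for which one can decide in time $f(k)N^{O(1)}$ whether an $N$-vertex graph has a clique of size $k$.
\end{assumption}

\begin{assumption}[$k\times k$ Clique Hypothesis]
One cannot decide in time $2^{o(k\log k)}$ whether a graph on the vertex set $[k]\times[k]$ has a clique with one vertex in each row.
\end{assumption}

\section{Reducing Vector Problems to VC/Littlestone's Dimension}\label{sec:red}

Ideally, a concept would contain the whole witness $X$, but there are too many witnesses. Instead, a point contains a claimed value of $U_jX$, and a concept contains a short fingerprint of each row of $X$. By linearity, the two can be compared. This gadget is a form of the ``tags and interpolation'' technique of Chen, Laekhanukit and Zheng~\cite[Lemma~4.4]{CLZ26}.

For games, the branch of the mistake tree supplies the challenges. A point also contains the messages sent so far in its epoch, and a concept contains a hash of each prefix of the conversation, much as in interactive coding~\cite{Sch92}. The hashes must be much shorter than the branch, so they do not bind the prover in every round. We arrange that collisions in a $1/\alpha$ fraction of the rounds give away the entire branch.

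As in~\cite{Man23}, we prove soundness by describing a learner that predicts $0$ by default.

\subsection{Some Helpful Lemmas}

It is convenient to let the learner ask arbitrary yes/no \emph{questions} about the target concept, or more precisely about its index in the matrix. Auer and Long~\cite{AL99} showed that this helps by only a constant factor. We include a short proof.

\begin{lemma}\label{lem:questions}
Let $Q$ be a positive integer. If a deterministic learner for $\C$ always makes at most $Q$ mistakes and asks at most $Q$ questions, then $\Ldim(\C)<5Q$.
\end{lemma}

\begin{proof}
Suppose that a tree of depth $5Q$ is shattered. For each branch, choose a target that realizes it and run the learner along the branch. The branch can be recovered by simulation from the answers, padded to $Q$ bits, and the set of times at which mistakes occur. Hence $32^Q\le 2^Q\sum_{i\le Q}\binom{5Q}{i}\le(10e)^Q$, which is false.
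\end{proof}

We next define the fingerprints. Let $\F'$ be the smallest extension of $\F$ with at least $2^T$ elements, so that $\log|\F'|\le T+\log|\F|$. Choose distinct $\theta_y\in\F'$ for $y\in\bits^T$, and let $v_y=(1,\theta_y,\dots,\theta_y^{m-1})^\top$. A \emph{view} is a pair $(j,W)\in[T]\times\F^{r\times m}$. It \emph{agrees} with $(y,\xi)\in\bits^T\times(\F')^h$ if
\[
Wv_y=U_j\xi .
\]
In particular, $(j,U_jX)$ always agrees with $(y,Xv_y)$.

\begin{lemma}\label{lem:tracker}
There is a procedure, the \emph{tracker}, that receives a sequence of views agreeing with an unknown pair $(y,\xi)$ and maintains a set of \emph{certified} views, such that:
\begin{enumerate}
\item Every certified view agrees with $(y,\xi)$.
\item At most $h+1$ views are uncertified when they arrive, and at most $\lceil\log m\rceil$ questions are asked.
\item After each arrival, either the tracker has identified $y$, or there is a witness $X$ with $W=U_jX$ for all views $(j,W)$ received so far.
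\end{enumerate}
\end{lemma}

\begin{proof}
The tracker keeps a subspace $\Sigma\subseteq\F^h\times\F^m$, initially zero, and enlarges it by the rows of $(U_j\mid W)$ whenever $(j,W)$ arrives. A view is certified if all these rows already lie in $\Sigma$. Every $(u,w)\in\Sigma$ will satisfy $u\xi=wv_y$, which gives the first item.

A \emph{collision} is a vector $(0,w)\in\Sigma$ with $w\neq0$. While there is none, $\Sigma$ is the graph of a linear map on a subspace of $\F^h$. Extending it to a map $u\mapsto uX$ gives the third item. When the first collision appears, $wv_y=0$ says that $\theta_y$ is a root of a known nonzero polynomial of degree less than $m$. The tracker then identifies $y$ with $\lceil\log m\rceil$ questions, and enlarges $\Sigma$ by all $(0,w)$ with $wv_y=0$.

An arriving uncertified view has a row $(u,w)\notin\Sigma$. If $u$ is outside the projection of $\Sigma$ to $\F^h$, then this projection grows, which happens at most $h$ times. Otherwise, $(u,w')\in\Sigma$ for some $w'\ne w$, and $(w-w')v_y=0$. This is impossible once $y$ has been identified, since $(0,w-w')$ would lie in $\Sigma$. Before that, it creates the first collision, so it happens at most once.
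\end{proof}

\subsection{The Reduction for Vector CSPs}

\begin{proof}[Proof of Theorem~\ref{thm:csp-red}]
The points are the views $(j,W)$ with $V_j(W)=1$. There is a concept for each pair $(y,\xi)$. It labels $(j,W)$ with $1$ iff $y_j=1$ and $(j,W)$ agrees with $(y,\xi)$. The matrix can be written in time $2^{O(S)}$.

\smallskip\noindent\textbf{(Completeness)}
If all positions accept $X$, then the concept $(y,Xv_y)$ labels the points $(j,U_jX)$, $j\in[T]$, according to $y$. So $\VC(\C)\ge T$.

\smallskip\noindent\textbf{(Soundness)}
The learner passes all positive points to the tracker. It predicts $1$ on $(j,W)$ iff the view is certified and it knows that $y_j=1$, either from an earlier positive point at $j$ or from the tracker. It errs only on positive points, and at most $h+1$ times on uncertified ones. The other mistakes occur at distinct positions, before $y$ is identified. Apply the third item of Lemma~\ref{lem:tracker} just before the last of them: the positions of all the earlier ones accept a common witness. There are thus at most $t+1$ such mistakes, and Lemma~\ref{lem:questions} gives the bound.
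\end{proof}

\subsection{The Reduction for Vector Games}

\begin{proof}[Proof of Theorem~\ref{thm:game-red}]
Write $(e,l)$ for the $l$-th round of epoch $e$. A string $y\in\bits^T$ specifies a challenge for each round, namely its $L$ bits at the positions of that round.

We also read $y$ as the coefficient list of a polynomial of degree less than $ER/\alpha$ over $\F_{2^{\alpha L}}$. Evaluating it at $ER$ fixed distinct elements gives a \emph{seed} $\sigma_{e,l}(y)$ for each round. Any $ER/\alpha$ of the seeds determine $y$. To compute $\mathrm{hash}_\sigma(\pi_1,\dots,\pi_l)$, read the concatenated messages as a polynomial with coefficients in $\bits$ and evaluate it at $\sigma$. Two different lists of $l\le R$ messages have equal hashes for fewer than $RM$ seeds.

The class is as follows.
\begin{itemize}
\item Let $j$ be a position in round $(e,i)$. A point at $j$ is a tuple $(p,W,\pi_1,\dots,\pi_i)$ with $p\in\bits^{j-1}$, $W\in\F^{r\times m}$ and $V_j(W,H)=1$. Here $H$, the history of the point, consists of these messages and the challenges that $p$ specifies for rounds $(e,1),\dots,(e,i-1)$.
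\item There is a concept for each triple $(y,\xi,\eta)$, where $(y,\xi)$ is as before and $\eta$ has one entry $\eta_{e,l}\in\F_{2^{\alpha L}}$ per round. It labels the above point with $1$ iff
\begin{enumerate}
\item[(a)] $p1\preceq y$,
\item[(b)] $(j,W)$ agrees with $(y,\xi)$, and
\item[(c)] $\mathrm{hash}_{\sigma_{e,l}(y)}(\pi_1,\dots,\pi_l)=\eta_{e,l}$ for every $l\le i$.
\end{enumerate}
\end{itemize}
There are at most $2^{T+RM}|\F|^{rm}$ points and $2^{T+\alpha T}|\F'|^h$ concepts, which gives the running time.

\smallskip\noindent\textbf{(Completeness)}
For $p\in\bits^{j-1}$, let $x_p$ consist of $p$, the matrix $U_jX$, and the messages prescribed by the strategy. For a branch $y$, take $\xi=Xv_y$, and let $\eta$ hold the hashes of the messages that the strategies send against the challenges of $y$. When $p\preceq y$, conditions (b) and (c) hold for $x_p$, so its label is $y_j$. This tree of depth $T$ is shattered.

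\smallskip\noindent\textbf{(Soundness)}
Fix the sets $J_X$ and $B_X(H)$ of Definition~\ref{def:gap-game}, and let $(y,\xi,\eta)$ be the target. The learner, which need not be efficient, keeps a prefix $\hat y$ of $y$, initially empty. It processes each positive point $(p,W,\pi_1,\dots,\pi_i)$, at position $j$ in round $(e,i)$, as follows.
\begin{enumerate}
\item It passes $(j,W)$ to the tracker.
\item For each $l\le i$, it \emph{records} the list $(\pi_1,\dots,\pi_l)$ for round $(e,l)$ if that round has no record yet. The first time that this list differs from an existing record, it declares the round \emph{split}. By (c), the two lists have equal hashes. The learner then finds $\sigma_{e,l}(y)$ with $\lceil\log(RM)\rceil$ questions and computes $\eta_{e,l}$.
\item If $|\hat y|<j$, it sets $\hat y=p1$. We call this event an \emph{advance} at $j$.
\item If the tracker has identified $y$, or at least $ER/\alpha$ rounds are split, then $y$ is \emph{revealed} and the learner sets $\hat y=y$.
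\item Suppose that $y$ is not revealed and that this point caused an advance, other than one of the first $h$ advances. Advances occur at strictly increasing positions, so by Lemma~\ref{lem:tracker} and the spanning condition, a unique witness $X$ explains all views so far. If this is the first such advance in its round, the learner uses $\lceil\log(\Delta+1)\rceil$ questions to find out whether the challenge of $y$ in this round lies in $B_X(H)$, and which element it is if so. Here $H$ is the history of the point. If the challenge lies in $B_X(H)$, the learner extends $\hat y$ to the end of the round.
\end{enumerate}
A list is \emph{certified} for a round if it equals the record, or if the round is split and the list has the correct hash. The learner predicts $1$ iff $p1\preceq\hat y$, the view is certified, and all $i$ lists of the point are certified. These conditions imply (a), (b) and (c), so it errs only on positive points.

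The learner asks $O(\log m+ER\log(2\Delta RM))$ questions. At most $h+1$ mistakes involve an uncertified view. At most $2ER$ involve an uncertified list, since each such mistake creates a record or splits a round. Every other mistake is an advance, so it remains to count the advances.

We may assume that there are more than $h+1$ of them. Consider the moment just before the point of the last advance arrives. At that moment $y$ is not revealed. Hence all positive points so far have $W=U_jX$ for a single witness $X$, and this is the witness that has been used in Step~5. Moreover, fewer than $ER/\alpha$ rounds are split, and they contain fewer than $T/\alpha$ positions. Discard the first $h$ advances, the last advance, the advances in these split rounds, and the advances at positions of $J_X$. This discards at most $h+1+T/\alpha+t$ advances.

Fix an epoch in which some advance remains. Let $H$ be the history of the last one, and suppose that it lies in round $i$ of the epoch. Every remaining advance in round $l$ of this epoch has history $H_l$. Indeed, the challenges in both histories come from $y$, and the messages coincide because round $l$ is not split. Its position therefore accepts $(X,H_l)$. Classify the rounds with respect to $H$:
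\begin{itemize}
\item Round $i$ contains at most $L$ advances.
\item The late rounds together contain at most $L$ remaining advances, by Definition~\ref{def:gap-game}.
\item At most $\mu$ rounds are effective and not late. They contain at most $\mu L$ advances.
\item In any other round $l<i$, we have $c_l\in B_X(H_l)$. Once $X$ is determined, any advance in such an unsplit round has history $H_l$, so Step~5 extends $\hat y$ to the end of the round. The round thus contains at most one remaining advance.
\end{itemize}
In total there are at most $h+1+T/\alpha+t+E((\mu+2)L+R)$ advances. Lemma~\ref{lem:questions} completes the proof.
\end{proof}

\section{Hardness from $\FPT\neq\Wone$}\label{sec:w1}

We now reduce $k$-Clique on an $N$-vertex graph to a vector game. The resulting class must have size $N^{O(1)}$, with an exponent independent of $k$.

The first step is standard. We pass a curve through the pairs of clique vertices and restrict a polynomial extension of the graph to it, as in~\cite{BF90}. We then express the clique condition as divisibility, as in~\cite{BS08}. This gives a univariate identity that each position can test at one point. Unfortunately, its degree exceeds $\log N$, while we can afford only $O(\log N)$ positions. A false identity might pass all the tests.

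We therefore test the identity to order $s$ at each point, which divides the number of fooled positions by $s$. Derivatives are used in this way in~\cite{WY07,KSY14}. In our setting, they depend on more of the witness than a position can see, so we verify them with the sum-check protocol~\cite{LFKN92}. Two features make this fit Definition~\ref{def:gap-game}. All positions of an epoch share the same challenges, so no extra positions are needed. Also, claims are never discarded, and each round works on all of them at once by passing curves through them (compare~\cite{GKR15}). A bad challenge then cannot undo earlier progress.

\subsection{Parameters and the Witness}

Fix an integer $a\ge2$ and put $\kappa=17a+19$. In this section, hidden constants depend only on $a$, and $N$ is sufficiently large in terms of $a$. Let $b$ be the smallest power of two with $b^\kappa\ge\log N$, and let $m$ be the smallest power of two with $b^m\ge N$. Then
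\[
b^\kappa=\Theta(\log N),\qquad \log N\le m\log b\le2\log N,\qquad m\le b^\kappa .
\]
We assume that $k\ge2$ and $k^2\le b$, and set
\begin{gather*}
\alpha=b^a,\qquad s=\alpha^2b^2,\qquad \lambda=\log(4m),\qquad \mu=s\lambda,\\
L=\alpha b,\qquad R=\alpha^3b^3,\qquad T=b^\kappa/\alpha,\qquad E=T/(RL).
\end{gather*}
These are positive integers and $\alpha$ divides $R$. For large $N$ we have $s\le m$, $2^L\ge ER$ and $\lambda\le b$. The last inequality gives $\mu\le\alpha^2b^3=R/\alpha$.

We use three fields of characteristic two. Let $\F=\F_b$, let $\G$ be its extension of degree $\kappa$, and let $\K$ be the smallest extension of $\G$ with at least $2^L$ elements. Note that $\log|\K|=O(L)$. Choose distinct $z_1,\dots,z_T\in\G$, and identify the challenges with distinct elements of $\K$.

Give the vertices distinct names in $\F^m$. Let $P$ be the polynomial over $\F$ in $2m$ variables, of degree less than $b$ in each, such that $P(x,x')=0$ if $x,x'\in\F^m$ name adjacent vertices and $P(x,x')=1$ otherwise. It can be found by interpolation in time $N^{O(1)}$. Choose distinct $\omega_{ii'}\in\F$ for $1\le i<i'\le k$, and let $\Pi(Z)=\prod_{i<i'}(Z-\omega_{ii'})$.

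A witness $X$ has $h=k+2b^2$ rows of length $m$. The first $k$ rows are $x_1,\dots,x_k$. The others are the coefficient vectors of polynomials $q_l$ of degree less than $m$, for $0\le l<2b^2$. They describe a polynomial $q(Z)=\sum_lZ^{lm}q_l(Z)$, which can be any polynomial over $\F$ of degree less than $2b^2m$. Let $\gamma=(\gamma_1,\dots,\gamma_{2m})$ be the curve of degree less than $\binom k2\le b$ with $\gamma(\omega_{ii'})=(x_i,x_{i'})$, and put
\[
\Err_X(Z)=P(\gamma(Z))-\Pi(Z)q(Z).
\]

\begin{lemma}\label{lem:identity}
The degree of $\Err_X$ is less than $3b^2m$. The graph has a $k$-clique iff $\Err_X=0$ for some $X$.
\end{lemma}

\begin{proof}
We have $\deg(P\circ\gamma)<2b^2m$ and $\deg(\Pi q)<b+2b^2m$. The rows $x_1,\dots,x_k$ name a clique iff $P\circ\gamma$ vanishes at every $\omega_{ii'}$, that is, iff $\Pi$ divides $P\circ\gamma$. In that case the quotient is a valid choice of $q$.
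\end{proof}

Position $j$ reads four $\G$-linear combinations of the rows $X_1,\dots,X_h$ of $X$: the two halves of $\gamma(z_j)$, the vector $\sum_lz_j^{lm}q_l$, and the vector $\sum_{l=1}^hz_j^{l-1}X_l$. Expanding the coefficients in a basis of $\G$ over $\F$ gives a matrix $U_j$ with $r=4\kappa$ rows. The last combination ensures the spanning condition: if $U_jv=0$ for $h$ positions $j$, then $\sum_lv_lZ^{l-1}$ has $h$ roots, and so $v=0$.

Let $\cR_j=\K[Z]/((Z-z_j)^s)$. Since $m\ge s$ is a power of two, $Z^m-z_j^m=(Z-z_j)^m$ is zero in $\cR_j$. Hence $q=\sum_lz_j^{lm}q_l$ in $\cR_j$. Thus $U_jX$ determines both $\gamma(z_j)$ and the image of $\Pi q$ in $\cR_j$.

\subsection{Writing the Derivatives as a Sum}

For $g\in\G^{2m}$, expand $P(g+Y)$ in the variables $Y_1,\dots,Y_{2m}$ and delete all monomials of degree greater than $s$. With the convention $Y_0=1$, write what remains as
\[
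\sum_{i_1,\dots,i_s\in\{0,\dots,2m\}}A_g(i_1,\dots,i_s)\,Y_{i_1}\cdots Y_{i_s},
\]
where $A_g$ is supported on nondecreasing tuples. Identify $\{0,\dots,2m\}$ with a subset of $\bits^\lambda$. Let $\chi_i$ be the multilinear polynomial in $\lambda$ variables that is $1$ at $i$ and $0$ on the rest of $\bits^\lambda$. For $w\in\K^\lambda$ and $u=(u^1,\dots,u^s)\in(\K^\lambda)^s=\K^\mu$, define
\[
\psi_w(Z)=\sum_{i=1}^{2m}\chi_i(w)\gamma_i(Z),\qquad
\tilde A_g(u)=\sum_{i_1,\dots,i_s}A_g(i_1,\dots,i_s)\prod_{l=1}^s\chi_{i_l}(u^l),
\]
and
\begin{equation}\label{eq:f}
f_j(u)=\tilde A_{\gamma(z_j)}(u)\prod_{l=1}^s\Big(\chi_0(u^l)+\psi_{u^l}(Z)-\psi_{u^l}(z_j)\Big)\in\cR_j .
\end{equation}
This is a polynomial in $u$ of total degree at most $2\mu$, with coefficients in $\cR_j$.

\begin{lemma}\label{lem:sum}
In $\cR_j$ we have $\sum_{u\in\bits^\mu}f_j(u)=P(\gamma(Z))$.
\end{lemma}

\begin{proof}
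A Boolean $u$ contributes only if it encodes a tuple $(i_1,\dots,i_s)\in\{0,\dots,2m\}^s$. The $l$-th factor in~\eqref{eq:f} is then $1$ if $i_l=0$, and $\gamma_{i_l}(Z)-\gamma_{i_l}(z_j)$ otherwise. So the sum is the truncated expansion of $P(\gamma(z_j)+Y)$ at $Y=\gamma(Z)-\gamma(z_j)$. Every coordinate of this vector is divisible by $Z-z_j$, so the deleted monomials vanish in $\cR_j$.
\end{proof}

For $0\le d\le\mu$ and $u\in\K^d$, let $f_{j,d}(u)=\sum_{u'\in\bits^{\mu-d}}f_j(u,u')$. Then $f_{j,\mu}=f_j$, the constant $f_{j,0}$ equals $P(\gamma(Z))$ in $\cR_j$, and
\begin{equation}\label{eq:rec}
f_{j,d}(u)=f_{j,d+1}(u,0)+f_{j,d+1}(u,1)\qquad(d<\mu).
\end{equation}

\subsection{The Game}

We describe one epoch. Its state consists of lists $\Lambda_0,\dots,\Lambda_\mu$. An entry of $\Lambda_d$ is a location $u\in\K^d$ together with, for each position $j$ of the epoch, a \emph{claim} in $\cR_j$ about the value $f_{j,d}(u)$. Initially, $\Lambda_0$ holds the empty tuple with the claims $\Pi q\in\cR_j$, and the other lists are empty. Each round appends one entry to each of $\Lambda_1,\dots,\Lambda_\mu$, so no list ever has more than $R$ entries.

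Fix $2R$ distinct elements $\tau_{i,0},\tau_{i,1}\in\K$ for $i\in[R]$. At the start of a round, for each $d<\mu$, let $\Gamma_d:\K\to\K^{d+1}$ be the curve of least degree such that
\[
\Gamma_d(\tau_{i,0})=(u,0)\quad\text{and}\quad\Gamma_d(\tau_{i,1})=(u,1)
\]
whenever $u$ is the $i$-th location in $\Lambda_d$. If the list is empty, let $\Gamma_d=0$. Each $\Gamma_d$ has degree less than $2R$.

The prover's message has two parts.
\begin{itemize}
\item For each position $j$ of the epoch and each $d<\mu$, it contains a univariate polynomial $G_{j,d}$ of degree less than $4\mu R$ with coefficients in $\cR_j$. Its \emph{correct} value is $f_{j,d+1}\circ\Gamma_d$.
\item For each entry of $\Lambda_\mu$, with location $u$, and each $l\in[s]$, it contains a \emph{hint}, which is a polynomial in $\K[Z]$ of degree less than $b$. Its \emph{correct} value is $\psi_{u^l}$.
\end{itemize}
After the challenge $c$, for each $d<\mu$, the location $\Gamma_d(c)$ is appended to $\Lambda_{d+1}$ with the claims $G_{j,d}(c)$.

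The predicate $V_j$ makes the following tests on every message in the history, using the lists as they were when that message was sent.
\begin{enumerate}
\item[(T1)] For each $d<\mu$ and each $i$, the claim for $j$ in the $i$-th entry of $\Lambda_d$, if there is one, equals $G_{j,d}(\tau_{i,0})+G_{j,d}(\tau_{i,1})$.
\item[(T2)] Each hint for $\psi_{u^l}$ takes the value $\sum_{i=1}^{2m}\chi_i(u^l)\gamma_i(z_j)$ at $z_j$.
\item[(T3)] For each entry of $\Lambda_\mu$, the claim for $j$ equals the right-hand side of~\eqref{eq:f}, computed with the hints in place of the polynomials $\psi_{u^l}$.
\end{enumerate}
These tests use the witness only through $\gamma(z_j)$ and $\Pi q\in\cR_j$, which are read from the view. They take time $N^{O(1)}$, because $P(g+Y)$ has at most $b^{2m}\le N^4$ monomials and $2^\mu=N^{O(1)}$.

An element of $\cR_j$ takes $O(sL)$ bits. A message therefore has length
\[
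M=O(RL\cdot\mu\cdot\mu R\cdot sL+R\cdot s\cdot bL)=O(R^2L^2\mu^2s),
\]
and so
\begin{equation}\label{eq:RM}
RM=O(\alpha^9b^9\cdot\alpha^2b^2\cdot\alpha^4b^6\cdot\alpha^2b^2)=O(\alpha^{17}b^{19})=O(b^\kappa).
\end{equation}

\begin{lemma}\label{lem:game}
Let $t=3T/\alpha$ and $\Delta=4\mu^2R^2L$. The above game is a YES instance of the $(t,\mu,\Delta)$-Gap Vector Game if the graph has a $k$-clique, and a NO instance otherwise.
\end{lemma}

\begin{proof}
\textbf{(Completeness)}
Take $X$ with $\Err_X=0$, and let the prover always send the correct polynomials. The initial claims are true by Lemma~\ref{lem:sum}, and all later claims are true by construction. The three tests then pass by~\eqref{eq:rec}, the definition of $\psi$, and~\eqref{eq:f}.

\smallskip\noindent\textbf{(Soundness)}
Fix $X$. By Lemma~\ref{lem:identity}, $\Err_X\ne0$. Let $J_X$ be the set of positions $j$ such that $(Z-z_j)^s$ divides $\Err_X$. Then
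\[
|J_X|\le 3b^2m/s\le3b^\kappa/\alpha^2=t .
\]

Let $B_X(H)$ be the set of challenges $c$ such that some incorrect polynomial $G_{j,d}$ in the last message of $H$ takes the correct value at $c$. Since $\cR_j$ is a vector space over $\K$, a nonzero polynomial with coefficients in $\cR_j$ has at most as many roots in $\K$ as its degree. Hence $|B_X(H)|\le RL\cdot\mu\cdot4\mu R=\Delta$.

Now fix a history $H$. Suppose that a position $j\notin J_X$ lies in a late round $l$ and accepts $(X,H_l)$. The claim for $j$ in $\Lambda_0$ is false, by Lemma~\ref{lem:sum} and the choice of $J_X$. Suppose that, at the start of an effective round before $l$, some list $\Lambda_d$ with $d<\mu$ holds a false claim for $j$. By (T1) and~\eqref{eq:rec}, the polynomial $G_{j,d}$ sent in that round is incorrect. As the round is effective, it appends a false claim for $j$ to $\Lambda_{d+1}$. Entries are never removed, and at least $\mu$ effective rounds precede round $l$. By induction, $\Lambda_\mu$ holds a false claim for $j$ at the start of round $l$.

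By (T3), some hint in $H_l$ is therefore incorrect. In particular, the first incorrect hint of $H$ occurs in $H_l$. By (T2), it agrees with its correct value at $z_j$. The difference between this hint and its correct value is a nonzero polynomial of degree less than $b$, and it does not depend on $j$ or $l$. So there are fewer than $b\le L$ such positions $j$ in total.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:w1}}

\begin{proof}[Proof of Theorem~\ref{thm:w1}]
Suppose that Littlestone's Dimension has a polynomial-time $(\log n)^\delta$-approximation. Since $\delta<1/17$, we can fix $a\ge2$ with $a>\delta(17a+19)=\delta\kappa$.

Consider an instance of $k$-Clique with $k\ge2$. If $N$ is below a suitable constant, or if $k^2>b$, we use exhaustive search. In the latter case $\log N\le b^\kappa<k^{2\kappa}$, so this takes time $2^{k^{O(1)}}$.

Otherwise, we apply Theorem~\ref{thm:game-red} to the game of Lemma~\ref{lem:game}. We have $rm\log b=O(\log N)$, $h\le3b^2\le3\alpha$ and $\alpha T=b^\kappa$. Together with~\eqref{eq:RM}, this gives $S+RM+\alpha T=O(\log N)$. So the class $\C$ is built in time $N^{O(1)}$, and its size $n$ satisfies $\log n=O(b^\kappa)$.

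If there is a $k$-clique, then $\Ldim(\C)\ge T$. If there is none, then $\Ldim(\C)=O(T/\alpha)$, because
\begin{gather*}
h+\log m=O(b^2)=O(T/\alpha),\qquad t=3T/\alpha,\qquad E\mu L=T\mu/R\le T/\alpha,\\
ER\log(2\Delta RM)=(T/L)\cdot O(\log b)=O(T/\alpha).
\end{gather*}
The gap is $\Omega(b^a)$, whereas $(\log n)^\delta=O(b^{\delta\kappa})=o(b^a)$. For large $N$, the approximation algorithm thus tells the two cases apart. This decides $k$-Clique in time $2^{k^{O(1)}}+N^{O(1)}$, so $\FPT=\Wone$.
\end{proof}

\section{Hardness from the $k\times k$ Clique Hypothesis}\label{sec:kk}

Here the number of positions that we can afford is far larger than the degree of the identities, so no interaction is needed. We use a field of large characteristic, so that one polynomial can count many non-edges at once.

\begin{proof}[Proof of Theorem~\ref{thm:kk}]
Let $k$ be large, and set $\lambda=\lceil\log k\rceil$, $\beta=\lambda^2$, $D=3\lambda\beta^2=3\lambda^5$ and $T=\lfloor k/\lambda^5\rfloor$. Let $\F$ be a prime field with $k^2<|\F|\le2k^2$. Divide the $k$ rows of the grid into $\beta$ blocks of at most $\lceil k/\beta\rceil$ rows. A choice of one column in each row of a block is encoded by a string of $m_0=\lambda\lceil k/\beta\rceil$ bits.

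For $(i,i')\in[\beta]^2$ and strings $x,x'\in\bits^{m_0}$, consider the pairs of distinct rows with the first in block $i$ and the second in block $i'$. Let $P_{ii'}(x,x')$ be the number of such pairs for which the choices of $x$ and $x'$ fail to be two adjacent vertices. Each pair depends on $2\lambda$ bits. So $P_{ii'}$ is given by an efficiently computable polynomial over $\F$ of degree at most $2\lambda$. As $|\F|>k^2$, it vanishes on a Boolean input iff the count is zero.

Choose distinct $\omega_{ii'}\in\F$ for $(i,i')\in[\beta]^2$. Let $\ell_{ii'}$ be their Lagrange basis polynomials and let $\Pi(Z)=\prod(Z-\omega_{ii'})$. Given $x_1,\dots,x_\beta\in\F^{m_0}$, put $\gamma(Z)=\sum\ell_{ii'}(Z)\cdot(x_i,x_{i'})$. Consider the identities
\begin{equation}\label{eq:ids}
\sum_{i,i'}\ell_{ii'}(Z)P_{ii'}(\gamma(Z))=\Pi(Z)q_0(Z),\qquad
\gamma_l(Z)^2-\gamma_l(Z)=\Pi(Z)q_l(Z)\quad(l\in[m_0]).
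\end{equation}
Their left-hand sides have degree less than $D$. Evaluating at the points $\omega_{ii'}$ shows that they hold for some $q_0,\dots,q_{m_0}$ of degree less than $D$ iff the $x_i$ are Boolean and encode a clique.

A witness has $h=\beta+D$ rows of length $m=m_0+1$. These are the vectors $x_i$, each with one unused coordinate, and the $D$ coefficient vectors of $(q_0,\dots,q_{m_0})$. Take distinct $z_1,\dots,z_T\in\F$. Position $j$ reads $\gamma(z_j)$ and $(q_0(z_j),\dots,q_{m_0}(z_j))$, which takes $r=3$ combinations of rows. It accepts iff all identities in~\eqref{eq:ids} hold at $z_j$.

If there is a clique, some witness is accepted everywhere. If there is none, every witness violates an identity of degree less than $2D$, and so is accepted by at most $2D$ positions. We have $S=\Theta(k)$. By Theorem~\ref{thm:csp-red}, we obtain in time $2^{O(k)}$ a class with $\Ldim(\C)\ge\VC(\C)\ge T$ in the first case and $\VC(\C)\le\Ldim(\C)=O(\lambda^5)$ in the second.

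After padding, $\log n=\Theta(k)$. The gap is $\Omega(k/\lambda^{10})$, while $\log n/(\log\log n)^{11}=O(k/\lambda^{11})$. A polynomial-time algorithm with this ratio, for either dimension, would therefore solve $k\times k$ Clique in time $2^{O(k)}$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

We have shown that $\FPT\neq\Wone$ makes Littlestone's Dimension hard to approximate to within a power of $\log n$. We did not optimize the exponent $1/17$. However, our soundness bound contains both $t$ and $\mu$, whose product is $\Omega(\log N)$ for every choice of $s$. Tuning this construction alone will therefore not take the exponent beyond $1/2$.

Question~\ref{q:main} remains open for VC Dimension. Our proof lets each point depend on the labels of earlier points, which a mistake tree allows and a shattered set does not. Finally, the dimensions of our hard instances grow with $N$. Theorem~\ref{thm:w1} thus does not exclude approximation in time $f(d)n^{O(1)}$, where $d$ is the dimension and $f$ is arbitrary.

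\end{document}
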